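\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bootstrapping SVM and Least Absolute Deviations\\ in Polylogarithmic Time per Replicate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals and bagged predictors for the support vector machine (SVM) and least absolute deviations regression (LAD) are obtained by training on many resampled copies of the data. Screening shrinks each of these problems, but a replicate still takes time linear in the number $l$ of instances, because $l$ weights must be drawn and summed. We show that this cost can be removed. Our method, {\bf r}esampling by a {\bf s}creened {\bf w}alk (RSW), draws the solution of a resampled problem directly from its distribution and never generates the resample. For independent data under smoothness and nondegeneracy conditions, it has three properties: (1) after one fit and preprocessing linear in $l$, a replicate costs time polynomial in the dimension, the conditioning and $\log(l/\delta)$; (2) with exponential weights, the output equals the exact solution of a resampled problem except with probability $\delta$; (3) with Efron's bootstrap, the output is within distance $\delta$ of that solution except with probability $\delta$. No solver is called after the first fit. The method selects the support vectors of a replicate one at a time along random lines, and then corrects the result by a rejection test that reads only a few instances. We know of earlier guarantees of this kind for SVM or LAD only in the case of a one-dimensional sample quantile.
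\end{abstract}

\section{Introduction}

SVM and LAD are seldom fitted only once. Standard errors, confidence intervals and bagging \cite{Breiman} call for hundreds or thousands of fits to randomly reweighted data. The weights come from Efron's bootstrap \cite{Efron} or from its variant with exponential weights \cite{Rubin,Jin}. Resampling is especially attractive for these two models, since their losses are not smooth and their asymptotic covariance involves an unknown density. On a large data set, however, the repeated fits are the main expense.

Screening reduces the cost of solving many related problems. Ogawa et al.\ \cite{Ogawa} and Wang, Wonka and Ye \cite{Wang} locate the unknown solution in a small region. They then discard the instances that cannot be support vectors anywhere in that region, which leaves the solution unchanged. The second of these papers treats SVM and LAD in one framework, which we adopt, and lists weighted problems as future work. Related rules cover small changes of the data \cite{Okumura} and robust SVMs \cite{Nguyen}. For LAD, Portnoy and Koenker \cite{PK} guess the signs of most residuals and verify them afterwards.

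The closest work is that of Chernozhukov, Fern\'andez-Val and Melly \cite{CFM}, who apply the technique of \cite{PK} to bootstrap replicates. Their replicates are exact, and the problem passed to the solver is small. Each replicate nevertheless takes $\Omega(l)$ time for $l$ instances, since the discarded instances enter through a weighted sum with fresh weights. Cheaper methods, such as the Markov chain marginal bootstrap \cite{HeHu}, the bag of little bootstraps \cite{Kleiner} and the infinitesimal jackknife \cite{Giordano}, replace the bootstrap distribution by another one that agrees with it asymptotically. The exception is a sample quantile in one dimension. Its bootstrap distribution is explicit \cite{Efron} and can be sampled without resampling the data \cite{SA}.

In this paper, we show that multivariate SVM and LAD also admit such a shortcut. For a fixed well-behaved data distribution, $B$ replicates cost one fit, $O(l)$ further operations, and $B\,\mathrm{polylog}(l/\delta)$ operations for the replicates themselves, where $\delta$ is the error. The dependence on the dimension is polynomial. The method, called RSW, has three parts. First, the KKT conditions express the law of a replicate as a sum over sets of support vectors, each weighted by a determinant and a density. Second, a short walk along random lines produces these sets with the right determinant weights. Third, the density can be estimated with exponentially small bias from a few random instances. The walk is our main technical contribution. It works because the total weight available at each step is a difference quotient of the gradient, and is therefore nearly constant.

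Several ingredients have predecessors. Sums over bases describe the finite-sample law of regression quantiles \cite{KB,Portnoy}. Sequential sampling by projections is standard for determinantal measures \cite{HKPV}, where it can be combined with intermediate subsampling \cite{Derezinski}. Linear programs have been used to sample bases by volume \cite{GBV}. The saddlepoint integral has been applied to the bootstrap in \cite{DH}, and sums of random variables were generated in constant time in \cite{Devroye}. Unbiased estimation of a power series is taken from \cite{BK}, and exact acceptance tests on subsamples appear in \cite{Cornish}. The linearization of the gradient is a quantitative form of the Bahadur representation \cite{Niemiro,Koo}.

The result is theoretical. Its polynomial exponents are large, and we have not optimized them. Unlike a safe screening rule, it is guaranteed with high probability over the data and not for every data set.

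Section \ref{sec:basics} states the main theorem and sets up the screening. Section \ref{sec:law} derives the law of a replicate and the walk, and Section \ref{sec:density} estimates the density. Section \ref{sec:rsw} presents RSW and proves the theorem. Sections \ref{sec:svm} and \ref{sec:lad} specialize it to SVM and LAD, and Section \ref{sec:conclusion} concludes. Supporting estimates are proved in the appendix.

{\bf Notations:} There are $l$ instances and $d$ features, and $e^{(j)}$ is the $j$th coordinate vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For complex vectors, $\zeta^Tx$ involves no conjugation. We write $n_\Sigma$ for the density of $N(0,\Sigma)$ and $\mathrm{TV}$ for total variation distance. We count real arithmetic operations, and charge unit cost for $\exp$, $\log$, square roots, array access, and uniform or Gaussian draws.

\section{Basics and Motivations}\label{sec:basics}

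Given instances $(z_i,b_i)\in\R^d\times\R$, let $r_i(w)=\ip{z_i}{w}+b_i$. For weights $\xi\in\R_+^l$ and $C>0$, define
\begin{equation}\label{eq:problem}
w^*(\xi)=\arg\min_{w\in\R^d}\ \frac12\|w\|^2+C\sum_{i=1}^l\xi_i\,\varphi(r_i(w)),\qquad \varphi(t)=\max\{\alpha t,\beta t\}.
\end{equation}
Here $-1\le\alpha\le0\le\beta\le1$ and $\kappa:=\beta-\alpha>0$. Up to a rescaling of $C$, these are all the losses considered in \cite{Wang}. Put $\lambda=1/(Cl)$. We call $\theta\in[\alpha,\beta]^l$ \emph{admissible} at $w$ if $\theta_i=\beta$ whenever $r_i(w)>0$ and $\theta_i=\alpha$ whenever $r_i(w)<0$. Let
\[
\Gamma(w,\theta)=\lambda w+\frac1l\sum_i\theta_iz_i .
\]
The original fit is $\hat w=w^*(1,\dots,1)$. Its dual solution $\hat\theta$ is admissible at $\hat w$ and satisfies $\Gamma(\hat w,\hat\theta)=0$. A \emph{replicate} is $w^*(\xi)$ for random $\xi$ from one of two schemes.
\begin{description}
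\item[(Mult)] $\xi_i$ counts the occurrences of $i$ in $l$ independent uniform draws from $\{1,\dots,l\}$.
\item[(Exp)] The $\xi_i$ are independent exponential variables with mean one.
\end{description}

Suppose the instances are independent copies of $(z,b)$. Let $w_0$ minimize
\[
J(w)=\tfrac\lambda2\|w\|^2+\E[\varphi(\ip zw+b)-\varphi(b)].
\]
Set $r=\ip z{w_0}+b$, and let $V=\beta z$ if $r>0$ and $V=\alpha z$ otherwise. We assume the following for a known number $K\ge\max\{d,2\}$.
\begin{description}
\item[(A1)] $\|z\|\le K$, and $\P(|r|\le t)\le Kt$ for all $t>0$.
\item[(A2)] The Hessian of $J$ exists and is $K$-Lipschitz on $\|w-w_0\|\le1/K$. The matrix $H=\nabla^2J(w_0)$ satisfies $K^{-1}I\preceq H\preceq KI$.
\item[(A3)] Under (Exp), $\E VV^T\succeq K^{-1}I$. Under (Mult), $1-|\E e^{\ii\ip tV}|^2\ge\min\{\|t\|^2,1\}/K$ for all $t\in\R^d$.
\item[(A4)] Almost surely the data are in \emph{general position}: for every $w$, the vectors $z_i$ with $r_i(w)=0$ are linearly independent.
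\end{description}
The second part of (A3) is a quantitative Cram\'er condition. Sections \ref{sec:svm} and \ref{sec:lad} verify the assumptions in concrete models.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Assume (A1)--(A4), let $0<\delta<1/2$, put
\[
D=\lceil c_0K^4\log(l(2+C)/\delta)\rceil,
\]
and suppose $l\ge D^{60}$. Given $(\hat w,\hat\theta)$, RSW preprocesses the data in $O(ld^2)$ operations. Each later call takes $O(D^{33})$ operations and returns a vector $\tilde w$. With probability at least $1-\delta$ over the data, $\tilde w$ can be coupled with the weights $\xi$ so that, conditionally on the data,
\begin{enumerate}
\item under (Exp), $\P(\tilde w=w^*(\xi))\ge1-\delta$;
\item under (Mult), $\P(\|\tilde w-w^*(\xi)\|\le\delta)\ge1-\delta$.
\end{enumerate}
\end{theorem}

Calls are independent given the data, so $B$ calls match $B$ actual refits except with probability $B\delta$. If $l<D^{60}$, refitting to accuracy $\delta$ by the ellipsoid method already takes $D^{O(1)}$ operations. Thus replicates of accuracy $\delta$ cost $D^{O(1)}$ operations for every $l$. From now on $D$ exceeds a sufficiently large absolute constant, and we use this to absorb numerical factors.

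\medskip\noindent{\bf Local coordinates.} Let $\hat H$ be the symmetric part of the matrix with columns $\sqrt l\,\Gamma(\hat w+e^{(j)}/\sqrt l,\theta)$, where $\theta$ is any admissible vector at the respective point. A Cholesky factorization gives $T$ with $T^T\hat HT=I$. (If $\hat H$ is not positive definite, RSW returns $\hat w$.) Substitute $w=\hat w+Tu/\sqrt l$ and define
\[
a_i=T^Tz_i,\qquad h_i(u)=\sqrt l\,r_i(\hat w)+\ip{a_i}u,\qquad A=\lambda T^TT,\qquad m=\frac1l\sum_i\hat\theta_ia_i .
\]
Divide the objective in (\ref{eq:problem}) by $C$ and use $\Gamma(\hat w,\hat\theta)=0$. Up to an additive constant, the result is
\[
f_\xi(u)=\tfrac12u^TAu-\sqrt l\,\ip mu+l^{-1/2}\sum_i\xi_i\varphi(h_i(u)).
\]
Put $c_i=\theta_ia_i-m$ under (Mult) and $c_i=\theta_ia_i$ under (Exp). Let $\hat c_i$ be the value of $c_i$ at $\theta=\hat\theta$, and let $S=l^{-1}\sum_i\hat c_i\hat c_i^T$. Under (Mult) we have $\sum_i\xi_i=l$ and $\sum_i\hat c_i=0$. Hence, in both schemes, the subgradients of $f_\xi$ at $u$ are
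\begin{equation}\label{eq:G}
G_\xi(u,\theta)=Au+l^{-1/2}\sum_i(\xi_ic_i-\hat c_i),\qquad\theta\text{ admissible}.
\end{equation}
We write $f_1$ and $g(u,\theta)$ for $f_\xi$ and $G_\xi(u,\theta)$ with unit weights.

\medskip\noindent{\bf Screening.} The usual sphere test retains the instances in
\[
\cJ=\{i:|h_i(0)|\le3D^3\|a_i\|\}.
\]
If $i\notin\cJ$ and $\|u\|\le3D^3$, then $h_i(u)\neq0$ and $\theta_i=\hat\theta_i$. All the quantities above are computed in $O(ld^2)$ operations, and this is the whole preprocessing. The analysis uses the data only through the following properties.

\begin{definition}\label{def:regular}
The data are \emph{regular} if they are in general position, $d\le D$, $l\ge D^{60}$, $\log(l+1)\le D$, $\hat H\succ0$, and:
\begin{description}
\item[(R1)] $\|a_i\|\le D$ for all $i$, $\|T^{-1}\|\le D$, and $|\cJ|\le D^5\sqrt l$.
\item[(R2)] $\|g(u,\theta)-u\|\le D^{-8}$ for all $\|u\|\le3D^3$ and all admissible $\theta$.
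\item[(R3)] Under (Exp), $l^{-1}\sum_{i\notin\cJ}\ip t{\hat c_i}^2\ge\|t\|^2/D$ for all $t$. Under (Mult), for all $\|t\|\le e^{2D}$,
\[
l^{-2}\sum_{i,j\notin\cJ}\big(1-\cos\ip t{\hat c_i-\hat c_j}\big)\ge\min\{\|t\|^2,1\}/D .
\]
\end{description}
\end{definition}

\begin{lemma}\label{lem:regular}
Under the hypotheses of Theorem \ref{thm:main}, the data are regular with probability at least $1-\delta$.
\end{lemma}

The proof is in Appendix \ref{app:regular}. In Sections \ref{sec:law}--\ref{sec:rsw} we fix a regular data set. It satisfies
\begin{equation}\label{eq:bounds}
\|c_i\|\le2D,\qquad D^{-1}I\preceq S\preceq4D^2I,\qquad A\preceq2I .
\end{equation}
The lower bound on $S$ follows from (R3), on letting $t\to0$ under (Mult). The bound on $A$ follows from (R2), because $\ip e{g(e,\theta)-g(0,\hat\theta)}\ge e^TAe$ for unit vectors $e$.

Screening leaves two obstacles. The set $\cJ$ may still contain $\sqrt l$ or more instances, and (\ref{eq:G}) involves all $l$ weights. We will avoid both by integrating the weights out.

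\section{The Law of a Replicate}\label{sec:law}

It is convenient to add a tiny linear term to the objective. Let $\gamma\sim N(0,I)$ be independent of $\xi$. Let $u_\eta$ minimize $f_\xi(u)-\eta\ip\gamma u$, and let $\pi_\eta$ be its law. The true replicate corresponds to $\eta=0$. Until the last step of the proof, we take
\begin{equation}\label{eq:eta}
\eta=e^{-D}\ \text{ under (Mult)},\qquad 0<\eta\le e^{-D}\ \text{ under (Exp)}.
\end{equation}
This parameter appears only in the analysis.

\begin{lemma}\label{lem:tail}
We have $\P(\|\gamma\|>D)\le e^{-D^2/5}$ and $\P(\|u_\eta\|>D^3)\le e^{-D^2/6}$.
\end{lemma}

This is proved in Appendix \ref{app:tails}.

We identify a hyperplane with an affine function $h(u)=s+\ip au$. The ridge term can be treated as a continuum of hyperplanes. Write $A=\sum_{j=1}^da'_ja_j'^T$ with $a'_j=\sqrt\lambda\,T^Te^{(j)}$, and define the measure
\begin{equation}\label{eq:nu}
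\nu=\frac{\kappa}{\sqrt l}\sum_{i=1}^l\mathrm{Dirac}(h_i)+\sum_{j=1}^d\int_\R\mathrm{Dirac}\big(s+\ip{a'_j}{\cdot}\big)\,ds .
\end{equation}
We call the two parts \emph{data hyperplanes} and \emph{ridge hyperplanes}.

For a $d$-tuple $\mathbf h$ of hyperplanes, let $\det(\mathbf h)$ be the absolute determinant of their normals. If it is nonzero, let $u=u(\mathbf h)$ be their common zero, and let $\cE$ index the data hyperplanes in the tuple. By general position, for $\nu^d$-almost every such tuple no other data hyperplane passes through $u$. The symbol $\E_\theta$ averages over admissible $\theta$ whose entries $\theta_i$, $i\in\cE$, are independent and uniform on $[\alpha,\beta]$. Finally, put
\[
p(u,\theta)=\E_\xi\Big[\,n_{\eta^2I}\big(G_\xi(u,\theta)\big)\prod_{i\in\cE}\xi_i\Big].
\]

\begin{theorem}\label{thm:law}
For every measurable $f\ge0$,
\[
\int f\,d\pi_\eta=\frac1{d!}\int f(u)\,\E_\theta[p(u,\theta)]\,\det(\mathbf h)\,d\nu^d(\mathbf h).
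\]
\end{theorem}

\begin{proof}
Fix $\xi$. Since $A\succ0$, each $y\in\R^d$ determines a unique $u$ such that $G_\xi(u,\theta)=y$ for some admissible $\theta$. For $y=\eta\gamma$ this point is $u_\eta$.

Group the pairs $(u,\theta)$ by the set $\cE$ of data hyperplanes through $u$. Let $\Lambda_\cE$ be the intersection of these hyperplanes. Let $\mathrm{vol}_\cE$ be the volume of the parallelepiped spanned by their normals, and let the columns of $U$ be an orthonormal basis of the orthogonal complement of those normals. Off a null set, the map $(u,\theta_\cE)\mapsto G_\xi(u,\theta)$ is piecewise affine on $\Lambda_\cE\times[\alpha,\beta]^\cE$. Its derivative has columns $AU$ and $\xi_ia_i/\sqrt l$ for $i\in\cE$, so its Jacobian is
\[
\mathrm{vol}_\cE\,\det(U^TAU)\prod_{i\in\cE}\frac{\xi_i}{\sqrt l}.
\]
Pieces with zero Jacobian have null image. On the other pieces, $y$ determines $u$, and then determines $\theta_\cE$ by general position. Changing variables and averaging over $\xi$ gives
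\begin{equation}\label{eq:faces}
\int f\,d\pi_\eta=\sum_\cE\Big(\frac\kappa{\sqrt l}\Big)^{|\cE|}\mathrm{vol}_\cE\det(U^TAU)\int_{\Lambda_\cE}f(u)\,\E_\theta[p(u,\theta)]\,du .
\end{equation}

For a set $\mathcal V$ of $d-|\cE|$ ridge normals, let $k_{\mathcal V}$ be the absolute determinant of the vectors $U^Ta'_j$, $j\in\mathcal V$. The Cauchy--Binet formula gives $\det(U^TAU)=\sum_{\mathcal V}k_{\mathcal V}^2$. A tuple formed from $\cE$ and $\mathcal V$ has $\det(\mathbf h)=\mathrm{vol}_\cE\,k_{\mathcal V}$. When $k_{\mathcal V}\ne0$, the offsets of its ridge hyperplanes parametrize $\Lambda_\cE$, with $ds=k_{\mathcal V}\,du$. Each pair $(\cE,\mathcal V)$ occurs in $d!$ orders under $\nu^d$. Therefore (\ref{eq:faces}) is the asserted formula.
\end{proof}

We now show how to generate the determinant weights. Fix the step length $\epsilon=D^{-6}$. For a point $u$ and a unit vector $e$, define a measure on the hyperplanes $h=s+\ip a\cdot$ by
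\begin{equation}\label{eq:Q}
Q_{u,e}(dh)=\frac{|\ip ae|}{2\epsilon}\,\mathbf 1\{h(u+te)=0\text{ for some }|t|<\epsilon\}\,\nu(dh).
\end{equation}
The \emph{walk} starts at a point $v$ and makes $d$ steps. At step $k$ it draws a unit vector $e_k$ uniformly among those orthogonal to the normals selected so far. It then selects a hyperplane according to $Q_{u,e_k}$, where $u$ is the current point, and moves along $e_k$ until it meets that hyperplane. The walk ends at $u(\mathbf h)$, within distance $d\epsilon$ of $v$.

Let $\fm$ be the resulting measure on walks when $v$ is distributed according to Lebesgue measure and the measures $Q_{u,e}$ are left unnormalized.

\begin{theorem}\label{thm:walk}
The image of $\fm$ on $d$-tuples of hyperplanes is $\frac1{d!}\det(\mathbf h)\,d\nu^d(\mathbf h)$.
\end{theorem}

\begin{proof}
Tuples with dependent normals get zero weight, because one of the factors $|\ip a{e_k}|$ vanishes. Fix a tuple with independent normals $o_1,\dots,o_d$, and let $q_1,\dots,q_d$ be their Gram--Schmidt orthonormalization. The direction $e_k$ is uniform on the unit sphere of $\mathrm{span}(q_k,\dots,q_d)$. Consequently
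\[
|\ip{o_k}{e_k}|=|\ip{o_k}{q_k}|\,|\ip{q_k}{e_k}|,\qquad|\det(e_1,\dots,e_d)|=\prod_k|\ip{q_k}{e_k}|.
\]
Given the directions, the walk can select this tuple exactly when $v=u(\mathbf h)-\sum_kt_ke_k$ with all $|t_k|<\epsilon$. Indeed, $u(\mathbf h)-\sum_{j>k}t_je_j$ lies on the $k$th hyperplane, since $e_j\perp o_k$ for $j>k$. These starting points fill a set of volume $(2\epsilon)^d\prod_k|\ip{q_k}{e_k}|$. Multiplying by the weights in (\ref{eq:Q}) gives
\[
\prod_k|\ip{o_k}{q_k}|\;\prod_k\ip{q_k}{e_k}^2=\det(\mathbf h)\prod_k\ip{q_k}{e_k}^2 .
\]
For the fixed tuple the directions are independent, and $\E\ip{q_k}{e_k}^2=1/(d-k+1)$. Tonelli's theorem completes the proof.
\end{proof}

Extend $\fm$ by drawing $\theta$ at the endpoint as in $\E_\theta$. Theorems \ref{thm:law} and \ref{thm:walk} then give
\begin{equation}\label{eq:identity}
\int f\,d\pi_\eta=\int f(u)\,p(u,\theta)\,d\fm .
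\end{equation}
This identity is useful because each $Q_{u,e}$ is almost a probability measure.

\begin{lemma}\label{lem:mass}
If $\|u\|+\epsilon\le3D^3$, then the mass of $Q_{u,e}$ lies in $[1-D^{-2},1+D^{-2}]$, and only data hyperplanes in $\cJ$ contribute to it.
\end{lemma}

\begin{proof}
The derivative of $t\mapsto f_1(u+te)$ grows at rate $e^TAe$, and jumps by $\kappa|\ip{a_i}e|/\sqrt l$ when $h_i$ is crossed. The ridge hyperplanes contribute $\sum_j\ip{a'_j}e^2=e^TAe$ to the mass. Hence the mass is the increase of this derivative over $(-\epsilon,\epsilon)$, divided by $2\epsilon$. By (R2), the increase differs from $2\epsilon$ by at most $2D^{-8}$. The last claim follows from the definition of $\cJ$.
\end{proof}

\section{Estimation of the Density}\label{sec:density}

The factor $p(u,\theta)$ depends on every instance. We show that it can be estimated with exponentially small bias from a few of them.

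\begin{theorem}\label{thm:estimate}
Let $\|v\|\le2D^3$ and $\|u-v\|\le d\epsilon$. Let $\cE$ index the data hyperplanes through $u$, and let $\theta$ be admissible at $u$. Given $u$, $v$, $\cE$ and $\theta_\cE$, we can generate in $O(D^{32})$ operations a random variable $Y\in[0,3/2]$ such that
\[
\Big|\E Y-\frac{p(u,\theta)}{n_S(v)}\Big|\le e^{-D}.
\]
The construction of $Y$ does not depend on $\eta$.
\end{theorem}

\begin{proof}
{\bf Step 1: an integral formula.} Put $\tau=-S^{-1}v$, so that $\|\tau\|\le2D^4$. For $t\in\R^d$ let
\[
\zeta=\tau+\ii t,\qquad\omega_i=\zeta^Tc_i/\sqrt l,\qquad\hat\omega_i=\zeta^T\hat c_i/\sqrt l .
\]
We have $|\mathrm{Re}\,\omega_i|\le1/10$. Gaussian Fourier inversion gives $n_{\eta^2I}(x)=(2\pi)^{-d}\int\exp(\zeta^Tx+\eta^2\zeta^T\zeta/2)\,dt$. Therefore
\[
p(u,\theta)=(2\pi)^{-d}\int M(\zeta)\,dt,\qquad M(\zeta)=e^{\eta^2\zeta^T\zeta/2}\,\E_\xi\Big[e^{\zeta^TG_\xi(u,\theta)}\prod_{i\in\cE}\xi_i\Big].
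\]
The function $\E\exp(\sum_i\xi_i\omega_i)$ equals $(l^{-1}\sum_ie^{\omega_i})^l$ under (Mult) and $\prod_i(1-\omega_i)^{-1}$ under (Exp). Differentiating once in each $\omega_i$ with $i\in\cE$, we obtain
\begin{equation}\label{eq:M}
M(\zeta)=e^{\eta^2\zeta^T\zeta/2+\zeta^TAu}\,\Pi\,F(X),\qquad X=\sum_i\big(\chi(\omega_i)-\hat\omega_i\big).
\end{equation}
Here $k=|\cE|\le d$, and the remaining symbols are as follows.
\[
\begin{array}{c|c|c|c}
&\chi(\omega)&F(X)&\Pi\\ \hline
\text{(Mult)}&e^\omega-1&(1+X/l)^{l-k}&\prod_{j<k}(1-j/l)\prod_{i\in\cE}e^{\omega_i}\\
\text{(Exp)}&-\log(1-\omega)&e^X&\prod_{i\in\cE}(1-\omega_i)^{-1}
\end{array}
\]
Define
\[
X_0=\zeta^T(v-Au)+\tfrac12\zeta^TS\zeta,\qquad\Delta=X-X_0,\qquad\rho(t)=\Pi\,e^{-X_0}F(X).
\]
Our choice of $\tau$ gives $\exp(\zeta^Tv+\frac12\zeta^TS\zeta)=(2\pi)^dn_S(v)\,n_{S^{-1}}(t)$. It follows that
\begin{equation}\label{eq:ratio}
\frac{p(u,\theta)}{n_S(v)}=\int n_{S^{-1}}(t)\,e^{\eta^2\zeta^T\zeta/2}\rho(t)\,dt .
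\end{equation}

{\bf Step 2: low frequencies.} Let $\|t\|\le D^4$. Then $\|\zeta\|\le3D^4$ and $|\omega_i|,|\hat\omega_i|\le6D^5/\sqrt l$. For $|\omega|\le1/2$, both choices of $\chi$ satisfy
\begin{equation}\label{eq:chi}
|\chi(\omega)|\le2|\omega|,\qquad|\chi(\omega)-\omega|\le|\omega|^2,\qquad|\chi(\omega)-\omega-\omega^2/2|\le|\omega|^3 .
\end{equation}
Since $\sum_i(\omega_i-\hat\omega_i)=\zeta^T(g(u,\theta)-Au)$ and $\sum_i\hat\omega_i^2=\zeta^TS\zeta$, we can write
\[
\Delta=\zeta^T(g(u,\theta)-v)+\sum_i\big(\chi(\omega_i)-\omega_i-\hat\omega_i^2/2\big).
\]
By (R2), the first term has modulus at most $3D^4(D^{-8}+D^{-5})$. For $i\notin\cJ$ we have $\omega_i=\hat\omega_i$, so these indices contribute at most $216D^{15}/\sqrt l$ in total. By (R1), the indices in $\cJ$ contribute at most $72D^{15}/\sqrt l$. Hence $|\Delta|\le5/D$.

Expanding $F$ around $X_0$ gives
\[
\rho(t)=Y_0\sum_{j\ge0}F_j\Delta^j,\qquad Y_0=\Pi\,e^{-X_0}F(X_0),\qquad F_j=\frac{F^{(j)}(X_0)}{j!\,F(X_0)} .
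\]
The numbers $Y_0$ and $F_j$ are explicit. By (\ref{eq:bounds}), $|X_0|\le19D^{10}$. Thus $F_0=1$ and $|F_j|\le2^j/j!$. Moreover $|\Pi-1|=O(D^6/\sqrt l)$ and $|e^{-X_0}F(X_0)-1|=O(D^{20}/l)$, so $|Y_0-1|\le1/D$. In particular, $|\rho(t)-1|\le12/D$.

{\bf Step 3: high frequencies.} Lemma \ref{lem:fourier} in Appendix \ref{app:tails} shows that
\[
\int_{\|t\|>D^4}|M(\zeta)|\,dt\le e^{-D^6}M(\tau).
\]
Step 2 with $t=0$ gives $M(\tau)\le2(2\pi)^dn_S(v)\,n_{S^{-1}}(0)$, and $n_{S^{-1}}(0)\le(2D)^d$. So the region $\|t\|>D^4$ contributes at most $e^{-D^2}$ to (\ref{eq:ratio}).

{\bf Step 4: the estimator.} Draw $t\sim N(0,S^{-1})$. If $\|t\|>D^4$, set $Y=0$. Otherwise consider
\[
\hat\Delta=l\big(\chi(\hat\omega_i)-\hat\omega_i-\hat\omega_i^2/2\big)+|\cJ|\big(\chi(\omega_j)-\chi(\hat\omega_j)\big)-\zeta^T(v-Au),
\]
where $i$ is uniform on $\{1,\dots,l\}$ and $j$ is uniform on $\cJ$. The middle term is omitted if $\cJ$ is empty. The value $\theta_j$ is either given or determined by the sign of $h_j(u)$, so a draw costs $O(d)$ operations. Direct summation shows that $\E\hat\Delta=\Delta$. By (R1), (\ref{eq:bounds}) and (\ref{eq:chi}),
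\[
|\hat\Delta|\le1+24D^{10}+24D^7\le D^{11}.
\]

Let $\bar\Delta$ be the average of $D^{30}$ independent draws, replaced by $0$ if its modulus exceeds $6/D$. Hoeffding's inequality, applied to the real and imaginary parts, bounds the probability of replacement by $4e^{-D^6/4}$. Hence $|\E\bar\Delta-\Delta|\le e^{-D^2}$. With independent copies $\bar\Delta_1,\dots,\bar\Delta_D$, set
\[
Y=\mathrm{Re}\Big(Y_0\sum_{j=0}^DF_j\,\bar\Delta_1\cdots\bar\Delta_j\Big).
\]
Then $|Y-1|\le(1+1/D)e^{12/D}-1\le1/2$, and the cost is $O(D^{32})$.

Conditionally on $t$, the mean of the $j$th product is $(\E\bar\Delta)^j$. Therefore
\[
|\E[Y\mid t]-\mathrm{Re}\,\rho(t)|\le2\Big(3e^{-D^2}+\sum_{j>D}(10/D)^j\Big)\le e^{-2D}.
\]
Also $|e^{\eta^2\zeta^T\zeta/2}-1|\le9D^8e^{-2D}$. The left side of (\ref{eq:ratio}) is real, so these two errors and that of Step 3 bound the bias by $e^{-D}$.
\end{proof}

\section{The Proposed RSW Method}\label{sec:rsw}

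To make a step of the walk without reading all of $\cJ$, we subsample it. Draw $D^{30}$ indices independently and uniformly from $\cJ$. Replace the first sum in (\ref{eq:nu}) by the measure that gives mass $\kappa|\cJ|/(D^{30}\sqrt l)$ to each sampled hyperplane, counted with multiplicity. If $\cJ$ is empty, omit that sum. Formula (\ref{eq:Q}) then defines a random measure $\hat Q_{u,e}$.

The ridge part of $\hat Q_{u,e}$ has mass $e^TAe$. To sample it, choose $j$ with probability proportional to $\ip{a'_j}e^2$, and place the hyperplane through a uniform point of the segment. Thus $\hat Q_{u,e}$ can be formed and sampled in $O(D^{31})$ operations.

\begin{algorithm}[h]
\caption{One trial of RSW}\label{alg:rsw}
\begin{algorithmic}[1]
\STATE Draw $v\sim N(0,S)$ and set $u\leftarrow v$. Reject if $\|v\|>2D^3$.
\FOR{$k=1,\dots,d$}
\STATE Draw a uniform unit vector $e$ orthogonal to the normals selected so far.
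\STATE Form a fresh $\hat Q_{u,e}$ and let $N_k$ be its mass. Reject if $|N_k-1|>2D^{-2}$.
\STATE Select a hyperplane from $\hat Q_{u,e}/N_k$ and move $u$ along $e$ onto it.
\ENDFOR
\STATE Let $\cE$ index the selected data hyperplanes. Draw $\theta_\cE$ uniformly from $[\alpha,\beta]^\cE$.
\STATE Generate $Y$ as in Theorem \ref{thm:estimate}.
\STATE Accept $u$ with probability $\frac12N_1\cdots N_d\,Y$.
\end{algorithmic}
\end{algorithm}

The acceptance probability lies in $[0,1]$, because $N_1\cdots N_d\le(1+2D^{-2})^d\le4/3$. A call to RSW runs at most $3D$ independent trials. Let $\tilde u$ be the first accepted point, or $0$ if there is none. The output is $\tilde w=\hat w+T\tilde u/\sqrt l$.

\begin{theorem}\label{thm:rsw}
{\rm({\bf RSW})} On regular data, a call takes $O(D^{33})$ operations, and $\mathrm{TV}(\mathrm{law}(\tilde u),\pi_\eta)\le8e^{-D}$ for every $\eta$ allowed by (\ref{eq:eta}).
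\end{theorem}

\begin{proof}
A trial takes $O(D^{32})$ operations, which gives the running time. For the error bound, fix a measurable $f$ with values in $[0,1]$.

Let $\fm_0$ be the measure $n_S(v)\mathbf 1\{\|v\|\le2D^3\}\,\fm$. By Lemma \ref{lem:mass}, its mass is at most $(1+D^{-2})^d\le2$. A walk that ends in $\|u\|\le D^3$ starts in $\|v\|\le2D^3$. So (\ref{eq:identity}) and Lemma \ref{lem:tail} give
\begin{equation}\label{eq:m0}
\Big|\int f\,d\pi_\eta-\int f(u)\frac{p(u,\theta)}{n_S(v)}\,d\fm_0\Big|\le e^{-D^2/6}.
\end{equation}

Consider step $k$, conditionally on the current $u$ and $e$. Lemma \ref{lem:mass} shows that $\E\hat Q_{u,e}=Q_{u,e}$ and $|\E N_k-1|\le D^{-2}$. The variable $N_k$ is $e^TAe$ plus an average of $D^{30}$ independent terms. By (R1), each term lies between $0$ and $\kappa|\cJ|D/(2\epsilon\sqrt l)\le D^{12}$. By Hoeffding's inequality, line 4 rejects with probability at most $2e^{-2D^2}$. The law of the selected hyperplane, weighted by $N_k$, is
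\[
\E\big[\hat Q_{u,e}\,\mathbf 1\{\text{line 4 does not reject}\}\big].
\]
This measure is dominated by $Q_{u,e}$, and the missing mass is at most $(2+D^{12})\,2e^{-2D^2}\le e^{-D^2}$.

Let $\fm_1$ be the law of the walk and $\theta$ on trials that reach line 8, weighted by $N_1\cdots N_d$ and not renormalized. Comparing the $d$ steps one at a time, we find that $\fm_1\le\fm_0$ and that $\fm_0-\fm_1$ has mass at most $2de^{-D^2}$. By construction,
\[
2\,\E[f(u)\mathbf 1\{\text{accept}\}]=\int f(u)\,\E[Y\mid u,v,\theta]\,d\fm_1 .
\]
Theorem \ref{thm:estimate} and (\ref{eq:m0}) now yield
\[
\Big|2\,\E[f(u)\mathbf 1\{\text{accept}\}]-\int f\,d\pi_\eta\Big|\le3de^{-D^2}+2e^{-D}+e^{-D^2/6}\le3e^{-D}.
\]
Taking $f=1$ shows that a trial accepts with probability at least $1/3$. It also shows that the law of an accepted point is within $6e^{-D}/(1-3e^{-D})\le7e^{-D}$ of $\pi_\eta$ in total variation. All trials fail with probability at most $(2/3)^{3D}\le e^{-D}$.
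\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:regular} we may assume that the data are regular. The objective in (\ref{eq:problem}), divided by $C$, is $(1/C)$-strongly convex. The added linear term has gradient of norm at most $\eta\sqrt l\,\|T^{-1}\|\,\|\gamma\|$ with respect to $w$. Hence $w_\eta=\hat w+Tu_\eta/\sqrt l$ satisfies
\begin{equation}\label{eq:shift}
\|w_\eta-w^*(\xi)\|\le C\eta\sqrt l\,D\|\gamma\| .
\end{equation}

Under (Exp), Theorem \ref{thm:rsw} holds for arbitrarily small $\eta$ with the same algorithm. By (\ref{eq:shift}), $\pi_\eta$ converges weakly to $\pi_0$. Total variation distance is lower semicontinuous under weak convergence, so $\mathrm{TV}(\mathrm{law}(\tilde u),\pi_0)\le8e^{-D}\le\delta$. A maximal coupling gives the first claim.

Under (Mult), couple $\tilde w$ with $w_\eta$ so that they differ with probability at most $8e^{-D}$. Except with probability $e^{-D^2/5}$, the right side of (\ref{eq:shift}) is at most $C\sqrt l\,D^2e^{-D}\le\delta$. The two probabilities sum to less than $\delta$.
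\end{proof}

\section{Resampling for SVM}\label{sec:svm}

For features $x$ and a label $y\in\{-1,1\}$, put $\bar x=yx$. Problem (\ref{eq:problem}) is the weighted SVM when $z=-\bar x$, $b=1$, $\alpha=0$ and $\beta=1$. The following lemma, proved in Appendix \ref{app:cramer}, verifies (A3) in both applications.

\begin{lemma}\label{lem:cramer}
Suppose $\|V\|\le K_0$, where $K_0\ge1$. Suppose there is an event $\mathcal A$ of probability at least $\mu$ such that, for each unit vector $e$, the measure $\P(\mathcal A,\ \ip eV\in\cdot)$ has density at most $K_0$. Then both parts of (A3) hold for every $K\ge1000K_0^4/\mu^3$.
\end{lemma}

We consider an arbitrary distribution of labeled points whose features are perturbed by noise.

\begin{corollary}\label{cor:svm}
{\rm({\bf RSW} for {\bf SVM})} Let $x=x^0+\sigma N$, where $(x^0,y)$ has any distribution with $\|x^0\|\le1$, and $0<\sigma\le1$. Let $N$ be independent of $(x^0,y)$ and rotation invariant, with $\|N\|\le1$. Assume that its first coordinate $N_1$ has a density that is bounded by $K_0$ and is $K_0$-Lipschitz. Let $\lambda\le1$, and let $\mu\in(0,1]$ satisfy
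\[
H\succeq\mu I,\qquad\|w_0\|\le1/\mu,\qquad\P(\ip{w_0}{\bar x}<1)\ge\mu .
\]
The value $\mu=\lambda/8$ is always allowed. Then Theorem \ref{thm:main} applies to both schemes, with $K$ polynomial in $d$, $K_0$, $1/\sigma$ and $1/\mu$.
\end{corollary}

\begin{proof}
We have $\|\bar x\|\le2$, and each projection $\ip e{\bar x}$ on a unit vector has density at most $K_0/\sigma$. Thus $\bar x$ lies in any fixed affine hyperplane with probability zero, which gives (A4). Lemma \ref{lem:cramer} with $\mathcal A=\{r>0\}$ gives (A3).

If $\|w_0\|\le1/4$, then $r\ge1/2$, and the expected loss is affine within distance $1/8$ of $w_0$. So (A1) and (A2) hold. If $\|w_0\|>1/4$, then $r$ has density at most $4K_0/\sigma$, which gives (A1). Put $\Psi(t)=\E\max\{t-N_1,0\}$, so that $\Psi''$ is the density of $N_1$. By rotation invariance, the expected loss is
\[
\E\Big[\sigma\|w\|\,\Psi\Big(\frac{1-\ip w{yx^0}}{\sigma\|w\|}\Big)\Big].
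\]
On the ball of radius $1/8$ around $w_0$ we have $1/8\le\|w\|\le2/\mu$. There the chain rule bounds the Hessian and its Lipschitz constant by a polynomial in $K_0$, $1/\sigma$ and $1/\mu$. This gives (A2).

Finally, $H\succeq\lambda I$, and stationarity of $w_0$ gives $\lambda\|w_0\|\le2\P(r>0)$. Hence $\|w_0\|\le2/\lambda$. Also $\P(r>0)\ge\lambda/8$ if $\|w_0\|>1/4$, and $\P(r>0)=1$ otherwise.
\end{proof}

For example, noise with density proportional to $\max\{1-\|N\|^2,0\}$ has $K_0=O(d)$. For fixed $\lambda$ and $\sigma$, a replicate then costs $\mathrm{poly}(d,\log(l/\delta))$ operations, whatever the distribution of $(x^0,y)$.

\section{Resampling for LAD}\label{sec:lad}

Problem (\ref{eq:problem}) is weighted LAD when $z=-x$, $b=y$, $\alpha=-1$ and $\beta=1$. Here the responses provide the curvature, so $\lambda$ may be extremely small.

\begin{corollary}\label{cor:lad}
{\rm({\bf RSW} for {\bf LAD})} Let $\|x\|\le K_0$ and $\lambda\le K_0$, where $K_0\ge1$. Suppose that $y$ has a conditional density $\phi(\cdot\mid x)$ that is bounded by $K_0$ and is $K_0$-Lipschitz, and that
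\[
\E\big[\phi(\ip{w_0}x\mid x)\,xx^T\big]\succeq K_0^{-1}I .
\]
Then Theorem \ref{thm:main} applies under (Exp), with $K$ polynomial in $d$ and $K_0$. It also applies under (Mult) if $\ip ex$ has density at most $K_0$ for every unit vector $e$.
\end{corollary}

\begin{proof}
The density of $r$ is at most $K_0$, which gives (A1). The formula $\nabla^2J(w)=\lambda I+2\E[\phi(\ip wx\mid x)xx^T]$ gives (A2). Given the features, hyperplanes with dependent normals can meet only if the responses satisfy a nontrivial linear equation. This has probability zero, which gives (A4). Next, $\E VV^T=\E xx^T\succeq K_0^{-2}I$. Under (Mult), apply Lemma \ref{lem:cramer} to whichever of $\{r>0\}$ and $\{r\le0\}$ has probability at least $1/2$.
\end{proof}

The corollary needs neither a correct linear model nor moments of the response. Under (Exp), the features may include an intercept and categorical variables. The choice $\beta\in(0,1)$ and $\alpha=\beta-1$ gives quantile regression. The same proof applies, with $K$ also polynomial in $1/\min\{\beta,1-\beta\}$.

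\section{Conclusion}\label{sec:conclusion}

We have shown that bootstrap replicates of SVM and LAD can be drawn to high precision in time polylogarithmic in the number of instances. Screening identifies the instances that may become support vectors, a walk chooses among them, and a rejection test accounts for all the others. Three questions remain open: whether the exponents can be reduced enough for practical use, whether Efron's bootstrap can be handled for lattice features such as an intercept, and whether the method extends to the subsampling without replacement used in stability selection.

\appendix

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}

We use the relative deviation inequality of Vapnik and Chervonenkis, in the form that follows from \cite[Theorem 5.1]{BBL} and Sauer's lemma. Below, $c$ denotes absolute constants that do not depend on $c_0$, and $\P_l$ is the empirical measure.

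\begin{lemma}\label{lem:vc}
For a class of sets of VC dimension at most $k$, put $L'=k\log(2l)+\log(1/\delta)$. With probability at least $1-\delta/4$, every set $\mathcal A$ in the class satisfies
\[
|\P_l(\mathcal A)-\P(\mathcal A)|\le c\big(\sqrt{\P(\mathcal A)L'/l}+L'/l\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Put $L=\log(l(2+C)/\delta)$. We repeatedly use $D\ge c_0K^4L$ and $l\ge D^{60}$. General position is (A4), and $d\le D$ and $\log(l+1)\le D$ are immediate. Set
\[
\varrho=D^4/\sqrt l\le1/K,\qquad\cW=\{(z,b):|r|\le K\varrho\}.
\]
By (A1), $\P(\cW)\le K^2\varrho$. Outside $\cW$, the residual has the same nonzero sign throughout the ball $\|w-w_0\|\le\varrho$.

Intersections of at most three open or closed halfspaces in $\R^{d+1}$ have VC dimension $O(d)$. By Lemma \ref{lem:vc}, with probability at least $1-\delta/4$, every such set $\mathcal A\subseteq\cW$ satisfies
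\begin{equation}\label{eq:vc}
|\P_l(\mathcal A)-\P(\mathcal A)|\le D^{5/2}l^{-3/4}.
\end{equation}
In particular, at most $D^5\sqrt l$ instances lie in $\cW$.

{\bf Linearization.} Let $\theta(w)$ equal $\beta$ where the residual at $w$ is positive, and $\alpha$ elsewhere. Let $\Gamma_0=\Gamma(w_0,\theta(w_0))$. For $\|w-w_0\|\le\varrho$, the function $\theta(w)-\theta(w_0)$ is $\kappa$ times a difference of two indicators. Each indicates an intersection of two halfspaces contained in $\cW$. For a unit vector $e$, write
\[
\ip ez=\int_0^K\big(\mathbf 1\{\ip ez>t\}-\mathbf 1\{\ip ez<-t\}\big)\,dt .
\]
By (\ref{eq:vc}), the empirical and population means of $(\theta(w)-\theta(w_0))z$ differ in norm by at most $8KD^{5/2}l^{-3/4}$. Another admissible $\theta$ changes $\Gamma$ by at most $2dK/l$, by general position. The Taylor remainder of $\nabla J$ is at most $K\varrho^2$, by (A2). Altogether, for $\|w-w_0\|\le\varrho$ and all admissible $\theta$,
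\begin{equation}\label{eq:linear}
\|\Gamma(w,\theta)-\Gamma_0-H(w-w_0)\|\le D^3l^{-3/4}.
\end{equation}

We have $\E\Gamma_0=0$ and $\E\|\Gamma_0\|^2\le K^2/l$. The bounded differences inequality gives $\|\Gamma_0\|\le cK\sqrt{L/l}$ with probability at least $1-\delta/4$. Then (\ref{eq:linear}) and $H\succeq K^{-1}I$ imply that $\ip{w-w_0}{\Gamma(w,\theta)}>0$ on the sphere $\|w-w_0\|=D/\sqrt l$. By convexity, $\|\hat w-w_0\|\le D/\sqrt l$. Subtracting (\ref{eq:linear}) at $(\hat w,\hat\theta)$, we get
\begin{equation}\label{eq:linear2}
\|\Gamma(w,\theta)-H(w-\hat w)\|\le2D^3l^{-3/4}\qquad(\|w-w_0\|\le\varrho).
\end{equation}

{\bf Conditions (R1) and (R2).} Applying (\ref{eq:linear2}) to the columns that define $\hat H$ gives $\|\hat H-H\|\le D^{7/2}l^{-1/4}\le1/(2K)$. Hence $\hat H\succ0$ and $\|T\|,\|T^{-1}\|\le\sqrt{2K}$. In particular, $\|a_i\|\le K\sqrt{2K}\le D$. If $i\in\cJ$, then
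\[
|r_i(w_0)|\le\big(3D^3K\sqrt{2K}+KD\big)/\sqrt l\le K\varrho .
\]
So all instances of $\cJ$ lie in $\cW$, which proves (R1).

If $\|u\|\le3D^3$, then $w=\hat w+Tu/\sqrt l$ is within $\varrho$ of $w_0$, and $g(u,\theta)=\sqrt l\,T^T\Gamma(w,\theta)$. By (\ref{eq:linear2}),
\[
\|g(u,\theta)-u\|\le\|T^T(H-\hat H)Tu\|+2\sqrt{2K}\,D^3l^{-1/4}\le D^7l^{-1/4}\le D^{-8}.
\]

{\bf Condition (R3).} Let $V_i$ be the value of $V$ on instance $i$. Outside $\cW$ we have $\hat\theta_iz_i=V_i$. The summands in (R3) are nonnegative, so it suffices to bound the sums over instances outside $\cW$. Put $t'=Tt$, so that $\|t'\|^2\ge\|t\|^2/(2K)$.

By Hoeffding's inequality applied entrywise, with probability at least $1-\delta/4$ the empirical second moment and covariance matrices of the $V_i$ are within $D^2/\sqrt l$ of their population values in operator norm. Under (Exp), the sum in (R3) is therefore at least
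\[
\|t'\|^2\big(K^{-1}-(D^2+K^2D^5)/\sqrt l\big)\ge\|t\|^2/(4K^2)\ge\|t\|^2/D .
\]

Under (Mult), letting $t\to0$ in (A3) gives $\mathrm{Cov}(V)\succeq K^{-1}I$. Suppose first that $\|t'\|\le1/K$. We have $1-\cos x\ge x^2/4$ for $|x|\le2$. So the sum in (R3) is at least
\[
\|t'\|^2\big(\tfrac12K^{-1}-(D^2+2K^2D^5)/\sqrt l\big)\ge\|t\|^2/(8K^2)\ge\|t\|^2/D .
\]

It remains to treat $1/K<\|t'\|\le e^{3D}$. The empirical and population characteristic functions of $V$ are $K$-Lipschitz. The ball of radius $e^{3D}$ has a $1/(Kl)$-net with at most $e^{4dD}$ points. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ the two functions differ by at most $D^2/\sqrt l$ on this ball. The average of $1-\cos\ip{t'}{V_i-V_j}$ over all pairs equals $1-|l^{-1}\sum_je^{\ii\ip{t'}{V_j}}|^2$. Removing the pairs that involve $\cW$ costs at most $4D^5/\sqrt l$. By (A3), the sum in (R3) is at least $K^{-3}-(2D^2+4D^5)/\sqrt l\ge1/D$.

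The four exceptional events have total probability at most $\delta$.
\end{proof}

\section{Tail Estimates}\label{app:tails}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Since $\E e^{\|\gamma\|^2/4}=2^{d/2}$ and $d\le D$, Markov's inequality gives the first claim.

The function $f_\xi-f_1$ is continuous and piecewise affine. The data hyperplanes form at most $(l+1)^d\le e^{D^2}$ open cells. On each cell its gradient is $Z=l^{-1/2}\sum_i(\xi_i-1)c_i$, with $\theta$ determined by the cell. For real numbers $|\omega_i|\le1/2$, the generating functions in Section \ref{sec:density} and (\ref{eq:chi}) give, in both schemes,
\[
\E\exp\Big(\sum_i(\xi_i-1)\omega_i\Big)\le\exp\Big(\sum_i(\chi(\omega_i)-\omega_i)\Big)\le\exp\Big(\sum_i\omega_i^2\Big).
\]
Hence each coordinate of $Z$ satisfies $\E e^{\pm Z_j}\le e^{4D^2}$ and $\P(|Z_j|>7D^2)\le2e^{-3D^2}$. By a union bound, $f_\xi-f_1$ is $7D^{5/2}$-Lipschitz except with probability $2de^{-2D^2}$.

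Suppose that this holds and that $\|\gamma\|\le D$. Integrating (R2) along a segment shows that, for $\|u\|=D^3$,
\[
f_\xi(u)-\eta\ip\gamma u-f_\xi(0)\ge\tfrac12\|u\|^2-\big(D^{-8}+7D^{5/2}+\eta D\big)\|u\|>0 .
\]
By convexity, $\|u_\eta\|\le D^3$. The exceptional probabilities sum to at most $e^{-D^2/6}$.
\end{proof}

\begin{lemma}\label{lem:fourier}
In the setting of Theorem \ref{thm:estimate}, $\int_{\|t\|>D^4}|M(\tau+\ii t)|\,dt\le e^{-D^6}M(\tau)$.
\end{lemma}

\begin{proof}
{\bf Case (Mult).} By (\ref{eq:M}),
\[
|M(\tau+\ii t)|=M(\tau)\,e^{-\eta^2\|t\|^2/2}\,|\psi(t)|^{l-k},\qquad\psi(t)=\sum_jp_je^{\ii\ip t{c_j}/\sqrt l},
\]
where the probabilities $p_j$ are proportional to $e^{\mathrm{Re}\,\omega_j}$. They satisfy $p_j\ge1/(2l)$. Since $c_j=\hat c_j$ for $j\notin\cJ$, (R3) gives, for $\|t\|\le e^{2D}$,
\[
1-|\psi(t)|^2=\sum_{i,j}p_ip_j\Big(1-\cos\frac{\ip t{c_i-c_j}}{\sqrt l}\Big)\ge\frac{\min\{\|t\|^2/l,1\}}{4D}.
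\]
Therefore $|\psi(t)|^{l-k}\le e^{-D^7/16}$ for $D^4<\|t\|\le e^{2D}$. This region has volume at most $e^{3D^2}$. As $\eta=e^{-D}$, the integral of $e^{-\eta^2\|t\|^2/2}$ over $\|t\|>e^{2D}$ is at most $\exp(-e^{2D}/4)(4\pi e^{2D})^{d/2}$. The two contributions sum to at most $e^{-D^6}$.

{\bf Case (Exp).} We have $|1-\omega_i|^2\ge(1-\mathrm{Re}\,\omega_i)^2\big(1+(\mathrm{Im}\,\omega_i)^2/4\big)$. Hence, for every $\eta$,
\[
\frac{|M(\tau+\ii t)|}{M(\tau)}\le\prod_{i\notin\cJ}\Big(1+\frac{\ip t{\hat c_i}^2}{4l}\Big)^{-1/2}\le\Big(1+\frac{D^2\|t\|^2}{4l}\Big)^{-l/(2D^3)}.
\]
The second inequality uses $\log(1+sx)\ge x\log(1+s)$ for $s\ge0$ and $x\in[0,1]$. We apply it with $x_i=\ip t{\hat c_i}^2/(D^2\|t\|^2)$, which lie in $[0,1]$ because $\|\hat c_i\|\le D$ under (Exp). By (R3), they sum to at least $l/D^3$.

Split the last power into two equal factors. For $\|t\|>D^4$, the first is at most $e^{-D^7/32}$. The second is at most $(1+D^2\|t\|^2/(4l))^{-d}\le\prod_j(1+t_j^2/(4l))^{-1}$, whose integral is $(2\pi\sqrt l)^d\le e^{D^2}$. The product of these bounds is at most $e^{-D^6}$.
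\end{proof}

\section{Proof of Lemma \ref{lem:cramer}}\label{app:cramer}

\begin{proof}
Let $V'$ be an independent copy of $V$, and write $t=se$ with $s>0$ and $\|e\|=1$. Then
\[
1-|\E e^{\ii\ip tV}|^2=\E\big[1-\cos(s\ip e{V-V'})\big].
\]
Put $a=\mu\min\{s,1\}/(10K_0^2)$ and condition on $V'$. Consider the points $x\in[-K_0,K_0]$ for which $s(x-\ip e{V'})$ is within $a$ of $2\pi\mathbb Z$. They form a set of length at most
\[
\frac{2a}s\Big(\frac{K_0s}\pi+2\Big)\le\frac{5aK_0}{\min\{s,1\}}=\frac\mu{2K_0}.
\]
By the density bound, $\ip eV$ avoids this set with probability at least $\mu/2$. In that case $1-\cos(s\ip e{V-V'})\ge a^2/5$. Hence
\[
1-|\E e^{\ii\ip tV}|^2\ge\frac{\mu a^2}{10}=\frac{\mu^3\min\{s^2,1\}}{1000K_0^4}.
\]
Letting $s\to0$ gives $\E VV^T\succeq\mathrm{Cov}(V)\succeq\mu^3I/(1000K_0^4)$.
\end{proof}

\end{document}
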